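# A VC Dimension Dichotomy for Consensus Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consensus Clustering asks for a partition of an $m$-element set with minimum total Mirkin distance to $n$ given partitions. It is NP-hard even if every input partition has at most two clusters. We determine exactly which families of partitions with a bounded number of clusters make the problem hard: it is solvable in polynomial time if the clusters of the family have finite VC dimension, and NP-hard otherwise. In particular, an optimal consensus of arbitrarily many $k$-means clusterings can be computed in polynomial time for fixed $k$ and fixed dimension, however much they disagree. We also show W[1]-hardness for the parameter "VC dimension". Finally, we consider a fixed number $n\ge 3$ of arbitrary input partitions whose optimal consensus has a bounded number of clusters. This case is polynomial-time solvable for odd $n$ and NP-hard for even $n$.

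*Keywords:* median partition, VC dimension, search tree algorithm, complexity dichotomy, local search

## 1. Introduction

Consensus Clustering asks for one clustering that best represents several given clusterings of a base set $S$. Two elements are *co-clustered* in a partition if they share one of its clusters, and *anti-clustered* otherwise. The *Mirkin distance* $\operatorname{dist}(C,C')$ counts the element pairs that are co-clustered in exactly one of the partitions $C$ and $C'$. For a multiset $\mathcal C$ of partitions, let $\operatorname{dist}(C,\mathcal C):=\sum_{C'\in\mathcal C}\operatorname{dist}(C,C')$. A partition minimizing this sum is a *median*.

> **Consensus Clustering**
> **Input:** Partitions $\mathcal C=(C_1,\dots,C_n)$ of an $m$-element set $S$, and an integer $t$.
> **Question:** Does some partition $C$ of $S$ satisfy $\operatorname{dist}(C,\mathcal C)\le t$?

The problem is NP-hard [17, 23], and it is APX-hard for $n=3$ [7]. The approximation ratio $4/3$ of Ailon et al. [1] was recently improved to $1.21$ by Nguyen [20]. Requiring a fixed number of clusters in the solution leaves the problem NP-hard but allows approximation schemes [6, 9, 16].

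Exact algorithms are known under strong assumptions. Betzler et al. [4] showed fixed-parameter tractability for the average distance between the input partitions. Dörnfelder, Guo, Komusiewicz, and Weller [11] obtained running time $4.24^{t/n}\operatorname{poly}(n,m)$. Both results need almost identical inputs, since moving one element out of a cluster of size $s$ already changes $s-1$ pairs. Chen et al. [8] showed fixed-parameter tractability in $n$ when the inputs and the solution have two clusters.

None of these results covers the standard application, in which a method such as $k$-means is run many times on the same data [13, 18]. There, $n$ is large and $t/n$ may be of order $m^2$. Each input partition has few clusters, but Dörnfelder et al. [11, Theorem 2] proved NP-hardness even for inputs with at most two clusters. Their reduction uses collections of partitions that separate almost every element pair exactly half of the time. A method as simple as low-dimensional $k$-means cannot produce such collections on large sets. This raises the question of which clustering methods have a tractable consensus problem.

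We answer this question for all methods that output a bounded number of clusters. **If the clusters that the method can produce have finite VC dimension, then Consensus Clustering is solvable in polynomial time. Otherwise, it is NP-hard** (Theorem 3). Thus the tractable methods are those whose clusters satisfy the classical criterion for PAC learnability [5]. The algorithm is deterministic and finds all medians. It sees only the partitions, and it places no restriction on $n$, on $t$, or on the number of clusters of the solution. For fixed dimension and a fixed number of input clusters, it covers $k$-means, Gaussian mixtures, and decision trees.

The degree of the polynomial is large, so this is a classification result rather than a practical algorithm. We show that the degree has to grow with the VC dimension unless FPT = W[1] (Theorem 4).

Finally, we let the inputs have arbitrarily many clusters and assume instead that some median has few. For fixed $n\ge3$, the complexity then depends on the parity of $n$ (Theorem 5). For odd $n$ we also obtain a polynomial-time search of an exponentially large local search neighborhood.

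The closest exact result is due to Veldt et al. [22]. They solve correlation clustering in polynomial time for positive semidefinite weight matrices of constant rank. Our instances are not of this kind: the $m-1$ threshold partitions of a line already give rank $m-1$. We borrow instead from approximation schemes for dense problems [2, 14, 16], which guess how strongly each element is attracted to each cluster. In particular, fixing the clear decisions and recursing on the others is an idea of Karpinski and Schudy [16]. What makes our algorithm exact is a bound on the number of unclear decisions. Only $O(\tau)$ elements are within $\tau$ of preferring another cluster, for *every* $\tau$ and regardless of the cost of the median.

*Preliminaries.* We assume $m\ge2$. Let $\mathrm{co}(u,v)$ and $\mathrm{anti}(u,v)$ count the input partitions in which $u$ and $v$ are co-clustered and anti-clustered, with $\mathrm{co}(u,u)=n$. Define

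$$w(u,v):=\frac{\mathrm{co}(u,v)-\mathrm{anti}(u,v)}{n}\in[-1,1],\qquad w(X,Y):=\sum_{u\in X}\sum_{v\in Y}w(u,v).$$

Writing $C_i(u)$ for the cluster of $C_i$ containing $u$, the *attraction* of $u$ to $X$ is

$$w(u,X)=\frac2n\sum_{i=1}^n|C_i(u)\cap X|-|X|. \tag{1}$$

The *score* of a partition $C$ is $\sum_{K\in C}w(K,K)$. Since $\operatorname{dist}(C,\mathcal C)$ equals a constant minus $n/2$ times the score, the medians are the partitions of maximum score.

Moving a subset $X$ of a cluster $K$ to another cluster $K'$ changes the score by $2(w(X,K')-w(X,K)+w(X,X))$. Hence every median satisfies

$$w(X,K)-w(X,K')\ge w(X,X), \tag{2}$$

also for $K'=\emptyset$. Taking $X=\{u\}$ shows that $u$ lies in the unique cluster that attracts it most. Consequently, a median never separates *twins*, that is, elements that are co-clustered in all inputs.

A *$d$-partition* is a tuple $(K_1,\dots,K_d)$ of disjoint, possibly empty sets with union $S$. It is *stable* if (2) holds for all $K=K_i$, $K'=K_j$ with $i\ne j$, and $X\subseteq K_i$. Every $d$-partition of maximum score is stable. For $\gamma>0$, a *$\gamma$-clique* is a set $Q$ with $w(u,v)\ge\gamma$ for all $u,v\in Q$.

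A set family *shatters* a set $T$ if every subset of $T$ is the intersection of $T$ with a member. Its *VC dimension* is the supremum of the sizes of the finite sets it shatters. The VC dimension $D$ of an instance is that of the family of all input clusters. The *dual VC dimension* is the largest $s$ for which there are $s$ input clusters such that the elements of $S$ realize all $2^s$ membership patterns. It is less than $2^{D+1}$ [3], it is at most $\min\{n,\log_2m\}$, and it does not increase when elements are deleted. Throughout, $D^*$ is a positive integer bounding the dual VC dimension, and

$$N(x):=(60x)^{D^*}.$$

## 2. A Search Tree Algorithm for Stable Partitions

In this section, we list all stable $d$-partitions of an instance whose base set is covered by few $\gamma$-cliques. The search tree has bounded degree, and each branching step halves the number of undecided elements.

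We first group elements that behave alike. The tool is Haussler's packing lemma [15]: let $0<\eta\le1$, and consider a family of subsets of a finite set $\Omega$ with VC dimension at most $D^*$. If any two members differ in at least $\eta|\Omega|$ elements, then the family has at most $e(D^*+1)(2e/\eta)^{D^*}$ members.

**Lemma 1.** *Let $h$ and $1/\delta$ be positive integers, and let $\mathcal H$ be a multiset of at most $hn$ input clusters. In polynomial time, one can partition $S$ into at most $N(h/\delta)$ cells such that, for any two elements of a cell, at most $\delta n$ members of $\mathcal H$ contain exactly one of them.*

*Proof.* The number of members of $\mathcal H$ containing exactly one of two elements is a pseudometric on $S$. Greedily choose a maximal set $Z$ with pairwise distances greater than $\delta n/2$. Assign each element to a member of $Z$ within distance $\delta n/2$. The resulting cells have diameter at most $\delta n$.

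The sets $\{H\in\mathcal H\mid z\in H\}$ for $z\in Z$ form a family of VC dimension at most $D^*$. The packing lemma with $\eta=\delta/(2h)$ gives $|Z|\le e(D^*+1)(4eh/\delta)^{D^*}\le(8e^2h/\delta)^{D^*}\le N(h/\delta)$. □

**Lemma 2.** *Let $\emptyset\ne U\subseteq S$ and let $1/\delta$ be a positive integer. In polynomial time, one can partition $U$ into at most $N(\delta^{-2})$ cells such that*

$$|w(u,X)-w(v,X)|\le4\delta|U|$$

*for all $X\subseteq U$ and all $u,v$ in a common cell.*

*Proof.* Let $\mathcal H$ consist of the input clusters that contain at least $\delta|U|$ elements of $U$. Each input partition contributes at most $1/\delta$ of them. Apply Lemma 1 with $h=1/\delta$ and restrict the cells to $U$.

For $u,v$ in a common cell, compare $|C_i(u)\cap X|$ and $|C_i(v)\cap X|$. They are equal if $C_i(u)=C_i(v)$. They differ by at most $\delta|U|$ if neither cluster is in $\mathcal H$. At most $\delta n$ indices $i$ remain, and for these the difference is at most $|U|$. Now apply (1). □

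*Description of the algorithm.* We are given positive integers $d\ge2$, $\theta$, and $1/\gamma$, and we set

$$\delta:=\frac{\gamma}{40\,\theta d^2}.$$

Each node of the search tree stores disjoint sets $L_1,\dots,L_d$. The elements of $U:=S\setminus\bigcup_iL_i$ are *undecided*. At the root, all $L_i$ are empty. A node with $U=\emptyset$ outputs $(L_1,\dots,L_d)$. Every other node applies the following rule.

**Branching Rule 1.** *Compute the cells of $U$ from Lemma 2. Branch over all ways to choose, for each $i\le d$ and each cell $Q$, an integer multiple $a_{i,Q}$ of $\delta|U|$ in $[-|U|,|U|]$. In each case, do the following.*

- *For each cell $Q$, each $u\in Q$, and each $i\le d$, compute the estimate $g_i(u):=w(u,L_i)+a_{i,Q}$.*
- *Then add $u$ to $L_i$ if $g_i(u)>g_j(u)+10\delta|U|$ for all $j\ne i$.*
- *Discard the case if more than $|U|/2$ elements remain undecided.*

*Correctness of the algorithm.* Assume that $S$ is covered by $\theta$ many $\gamma$-cliques, and fix a stable $d$-partition $(K_1,\dots,K_d)$. The *margin* of $u\in K_i$ is $w(u,K_i)-\max_{j\ne i}w(u,K_j)$. The key observation is that elements of small margin are rare: moving many of them together would incur a linear loss and a quadratic gain.

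**Lemma 3.** *Every margin is at least $1$. For every $\tau\ge0$, at most $\theta d^2\tau/\gamma$ elements have margin at most $\tau$.*

*Proof.* The first claim is (2) for $X=\{u\}$. For the second, fix a clique $Q$ of the cover and indices $i\ne j$. Let $X$ be the set of all $u\in Q\cap K_i$ with $w(u,K_i)-w(u,K_j)\le\tau$. By (2),

$$\tau|X|\ge w(X,K_i)-w(X,K_j)\ge w(X,X)\ge\gamma|X|^2,$$

so $|X|\le\tau/\gamma$. Every element of margin at most $\tau$ lies in one of these at most $\theta d^2$ sets. □

Call a node *consistent* if $L_i\subseteq K_i$ for all $i$.

**Lemma 4.** *Every consistent node with $U\ne\emptyset$ has a consistent child.*

*Proof.* By consistency, $K_i$ is the disjoint union of $L_i$ and $K_i\cap U$. Pick an element $z_Q$ in each cell $Q$. Consider a case in which every $a_{i,Q}$ is within $\delta|U|$ of $w(z_Q,K_i\cap U)$. By Lemma 2,

$$|g_i(u)-w(u,K_i)|\le5\delta|U|\qquad\text{for all }u\in U\text{ and }i\le d.$$

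If $u$ is added to $L_i$, then $w(u,K_i)>w(u,K_j)$ for all $j\ne i$. Since margins are positive, $u\in K_i$. Thus consistency is preserved.

Moreover, every element of $U$ with margin greater than $20\delta|U|$ is added to some $L_i$. By Lemma 3, at most $20\delta|U|\cdot\theta d^2/\gamma=|U|/2$ elements remain. Hence the case is not discarded. □

*Running time analysis.* It remains to bound the size of the tree.

**Theorem 1.** *The algorithm runs in $m^{(\theta d/\gamma)^{O(D^*)}}\operatorname{poly}(n)$ time. If $S$ is covered by $\theta$ many $\gamma$-cliques, then its output includes every stable $d$-partition.*

*Proof.* The rule creates at most $F:=(2/\delta+1)^{dN(\delta^{-2})}$ cases. The depth of the tree is at most $\log_2m+1$, so it has $O(F\cdot m^{\log_2F})$ nodes. Each node takes $F\cdot\operatorname{poly}(n,m,d,1/\delta)$ time. The time bound follows from $\log_2F=(\theta d/\gamma)^{O(D^*)}$.

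The root is consistent with every stable $d$-partition. By Lemma 4, so is some node with $U=\emptyset$, and this node outputs the partition. □

## 3. A Dichotomy for Input Partitions with Few Clusters

To apply Theorem 1, we need a small clique cover and a bound on the number of clusters of a median. Both exist if the input partitions have few clusters on average.

**Lemma 5.** *Suppose that the input partitions have at most $c$ clusters on average, for an integer $c$, and let $\theta:=N(2c)$. Then $S$ is covered by $\theta$ many $\frac12$-cliques, and every median has at most $16\theta^3N(4c\theta)$ clusters.*

*Proof.* Apply Lemma 1 to the multiset of all input clusters, with $h=c$. Exactly $2\,\mathrm{anti}(u,v)$ input clusters contain just one of $u$ and $v$. Two elements of a cell therefore satisfy $\mathrm{anti}(u,v)\le\delta n/2$, which implies

$$w(u,v)\ge1-\delta\qquad\text{and}\qquad|w(u,z)-w(v,z)|\le\delta\ \text{ for all }z\in S.$$

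With $\delta=1/2$ we obtain at most $\theta$ *coarse cells*, each of which is a $\frac12$-clique. With $\delta=1/(4\theta)$ we obtain at most $N(4c\theta)$ *fine cells*.

Let $K$ be a cluster of a median. Splitting $K$ along the coarse cells does not increase the score, so

$$w(K,K)\ge\sum_{Q\text{ coarse}}\frac{|K\cap Q|^2}{2}\ge\frac{|K|^2}{2\theta}.$$

Hence we can choose $u_K\in K$ with $w(u_K,K)\ge|K|/(2\theta)$. We also choose a coarse cell $Q_K$ with $|K\cap Q_K|\ge|K|/\theta$. The *type* of $K$ consists of $Q_K$ and the fine cell of $u_K$. There are at most $\theta N(4c\theta)$ types, so it suffices to show that each type occurs at most $16\theta^2$ times.

Let $K_1,\dots,K_r$ have the same type, with coarse cell $Q$. Let $K_1$ be the largest of them, and put $s:=|K_1|$. Every element is attracted most by its own cluster, and $u_{K_i}$ shares a fine cell with $u_{K_1}$. Therefore

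$$|K_i|\ge w(u_{K_i},K_i)\ge w(u_{K_i},K_1)\ge\frac{s}{2\theta}-\frac{s}{4\theta}=\frac{s}{4\theta}.$$

Let $X_i:=K_i\cap Q$ and $X:=\bigcup_iX_i$. Then $|X|\ge rs/(4\theta^2)$. Turning $X$ into a new cluster changes the score by

$$w(X,X)+\sum_{i=1}^r\bigl(w(X_i,X_i)-2w(X_i,K_i)\bigr)\ge\frac{|X|^2}{2}-2s|X|.$$

This change is not positive. Thus $|X|\le4s$, and $r\le16\theta^2$. □

**Theorem 2.** *If the input partitions have at most $c$ clusters on average, then all medians can be computed in $m^{(2c)^{O((D^*)^3)}}\operatorname{poly}(n)$ time. In particular, Consensus Clustering is polynomial-time solvable for fixed $c$ and fixed VC dimension.*

*Proof.* Apply Theorem 1 with $\gamma=1/2$, $\theta=N(2c)$, and $d=16\theta^3N(4c\theta)=(2c)^{O((D^*)^2)}$. By Lemma 5, every median, padded with empty sets, is a stable $d$-partition and appears in the output. Return the output partitions of maximum score. □

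The bound on $c$ cannot be dropped, since the NP-hard instances with $n=3$ [7] have VC dimension at most two.

**Corollary 1.** *Fix $c$ and $p$. Suppose that $S$ can be mapped to $\mathbb R^p$ so that every input partition consists of at most $c$ clusters with pairwise disjoint convex hulls. Then a median can be computed in polynomial time, without knowledge of the map.*

*Proof.* Each input cluster is cut out by at most $c$ hyperplanes, which can be chosen to avoid the image of $S$. Any $s$ input clusters thus involve at most $cs$ hyperplanes, and these divide $\mathbb R^p$ into at most $(cs+1)^p$ regions. If all membership patterns occur, then $2^s\le(cs+1)^p$. This bounds the dual VC dimension in terms of $c$ and $p$, so Theorem 2 applies. □

The corollary covers nearest-center partitions with ties broken by index, even if each run uses a different linear projection of the data. It covers decision trees with at most $c$ leaves and linear tests. It also covers assignment to the most likely component of a Gaussian mixture, after adding the monomials of degree two as coordinates.

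We now show that finite VC dimension is the exact condition for tractability. Let $\mathcal P$ be any family of partitions of a possibly infinite set $\Omega$. A *$\mathcal P$-instance* is an instance for which there exists a map $S\to\Omega$ under which every input partition is the preimage of a member of $\mathcal P$. The map is not part of the input.

**Theorem 3.** *Let $\mathcal P$ be a family of partitions with at most $c$ clusters each. If the clusters of the members of $\mathcal P$ form a family of finite VC dimension, then Consensus Clustering is polynomial-time solvable on $\mathcal P$-instances. Otherwise, it is NP-hard on $\mathcal P$-instances.*

*Proof.* Taking preimages does not increase the VC dimension, so the first claim follows from Theorem 2.

For the second claim, we use Natarajan's lemma ([19]; see [21, Lemma 29.4]). Consider more than $(Mc^2)^s$ functions from an $M$-element set to $\{1,\dots,c\}$. The lemma gives a subset $T$ with $|T|>s$ and labels $a_x\ne b_x$ for $x\in T$ such that every choice of $a_x$ or $b_x$ at each $x\in T$ is the restriction of one of the functions.

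Number the clusters of each member of $\mathcal P$, so that the members become functions $\Omega\to\{1,\dots,c\}$. On a shattered set of size $M$, these functions have at least $2^M/c$ distinct restrictions. Given $m$, let $s:=c^2m$ and choose $M$ with $2^M/c>(Mc^2)^s$. Since the VC dimension is infinite, a shattered set of size $M$ exists, and the lemma yields $T$.

At least $m$ elements of $T$ have the same pair $(a_x,b_x)$. On these elements, $\mathcal P$ induces every partition with at most two clusters. As $m$ was arbitrary, every instance whose input partitions have at most two clusters is a $\mathcal P$-instance. Consensus Clustering is NP-hard on those instances [11, Theorem 2]. □

## 4. Hardness for the Parameter VC Dimension

The exponent in Theorem 2 is exponential in a power of $D^*$. Since we may always take $D^*\le\log_2m$, an exponent polynomial in $D^*$ for $c=2$ would put NP in quasi-polynomial time. We now rule out a constant exponent, even with an arbitrary computable factor depending on the dimension, unless FPT = W[1].

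We reduce from the W[1]-hard Clique problem [12]. Let $G=(V,E)$ be a graph with $V=\{2,4,\dots,2|V|\}$, and let $\kappa$ be the desired clique size. Put $q:=2|V|+1$ and $M:=2|V|(q+1)$.

Introduce variables $y_i$ for $1\le i\le\kappa$, whose *allowed values* are the vertices. Introduce variables $y_{ij}$ for $1\le i<j\le\kappa$, whose allowed values are the numbers $u+qv$ for ordered pairs $(u,v)$ of adjacent vertices. All allowed values are even and lie in $[0,M]$. Since $u+qv$ determines $u$ and $v$, the graph has a clique of size $\kappa$ if and only if

$$\Pi(y):=\sum_{i<j}(y_{ij}-y_i-qy_j)^2$$

vanishes for some allowed values. Rename the $r:=\kappa+\binom\kappa2$ variables as $y_1,\dots,y_r$, and write

$$\Pi(y)=\sum_j\pi_jy_j^2-2\sum_{j<l}\mu_{jl}y_jy_l$$

with integers $\pi_j\ge0$ and $\mu_{jl}$. Let $\Lambda:=2r+1+\sum_{j<l}|\mu_{jl}|$.

For even $y$, let $\varphi_j(y):=y^2$ if $y$ is allowed for $y_j$, and $\varphi_j(y):=y^2+2$ otherwise. For each $j$, create a block $S_j=\{u_{j,1},\dots,u_{j,M}\}$ of elements, and define the integers

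$$\beta(u_{j,p}):=-\frac{\Lambda+\pi_j}{2}\bigl(\varphi_j(2p-M)-\varphi_j(2p-2-M)\bigr).$$

They decrease with $p$, because $\varphi_j(y+2)-2\varphi_j(y)+\varphi_j(y-2)\ge8-4>0$. Let $\bar\beta:=\sum_u|\beta(u)|$ and $H:=4rM\Lambda+rM^2\bar\beta+1$. The base set consists of $S_1,\dots,S_r$ and two further blocks $A$ and $B$ of size $H$.

We describe partitions with at most two clusters by sign vectors. For $(s_0,\dots,s_r)\in\{\pm1\}^{r+1}$, the *standard vector* equals $s_0$ on $A$, $-s_0$ on $B$, and $s_j$ on $S_j$. A *bundle* arises by applying one fixed modification to all $2^{r+1}$ standard vectors. The input consists of the following bundles.

| Bundle | Modification | Copies |
|---|---|---|
| plain | none | $4H(r+1)$ |
| anchor, for each $j$ | $A$ and $B$ receive $s_j$ | $4H$ |
| pair, for each $j<l$ | $S_l$ receives $\operatorname{sign}(\mu_{jl})s_j$ | $4H\lvert\mu_{jl}\rvert$ |
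| element, for each $u\in\bigcup_jS_j$ | $u$ receives $\operatorname{sign}(\beta(u))s_0$ | $\lvert\beta(u)\rvert$ |

Informally, $A$ and $B$ force a median with two clusters, and the way in which $S_j$ is divided between them encodes $y_j$. The pair bundles evaluate $\Pi$, and the element bundles penalize values that are not allowed.

**Theorem 4.** *Consensus Clustering parameterized by the VC dimension is W[1]-hard, even if all input partitions have at most two clusters. The same holds for the parameter $p$ if all input partitions are induced by hyperplanes in $\mathbb R^p$.*

*Proof.* The construction takes $2^r\operatorname{poly}(|V|,\kappa)$ time. Map $A$ and $B$ to the first two unit vectors of $\mathbb R^{3r+2}$. Give $u_{j,i}$ the entries $(1,i,i^2)$ in three coordinates reserved for $S_j$, and zeros elsewhere. Each input vector is constant on $A$ and on $B$. On $S_j$, it is the sign of $\pm1$ or of $\pm((i-i_0)^2-1/2)$ for some $i_0$. Hence it is the sign pattern of a linear function, and the VC dimension is at most $3r+2$.

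Let $W(u,v)$ be the sum, over all bundles, of the average of $s(u)s(v)$ over the vectors $s$ of the bundle. Then $W$ is a positive multiple of $w$. There are $4H\Lambda+\bar\beta\le5H\Lambda$ bundles, so $|W(u,v)|\le5H\Lambda$. For $a\in A$, $b\in B$, and $u\in S_j$, we have

$$W(a,b)\le4Hr-4H(r+1)=-4H,\qquad W(a,u)=4H+\beta(u)\ge3H.$$

We first determine the shape of a median. The blocks $A$ and $B$ consist of twins and are not split. If they shared a cluster $K$, then $W(b,K\setminus B)\le-4H^2+5H\Lambda rM<0$ for all $b\in B$. Splitting off $B$ would then increase the score. Moreover, an element of a third cluster would have attraction, measured by $W$, at most $5H\Lambda rM$ to its own cluster. Its attraction to the cluster of $A$ would be at least $3H^2-5H\Lambda rM$, which is larger. Thus every median is given by a sign vector $\sigma$ that equals $+1$ on $A$ and $-1$ on $B$.

For such $\sigma$, the score is $\frac12\sum_{u,v}w(u,v)(1+\sigma(u)\sigma(v))$. This is an increasing affine function of

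$$\Phi(\sigma):=\sum_{u,v}W(u,v)\sigma(u)\sigma(v).$$

Each bundle contributes to $\Phi$ the average of $\langle s,\sigma\rangle^2$. With $y_j:=\sum_{u\in S_j}\sigma(u)$, the contributions are as follows.

- A plain bundle contributes $4H^2+\sum_iy_i^2$.
- An anchor bundle contributes $\sum_iy_i^2$.
- A pair bundle contributes $4H^2+\sum_iy_i^2+2\operatorname{sign}(\mu_{jl})y_jy_l$.
- An element bundle contributes $4H^2+1+4H\operatorname{sign}(\beta(u))\sigma(u)$, plus a term in $[0,rM^2]$.

Therefore $\Phi(\sigma)=\Phi_0+4H\Psi(\sigma)+R(\sigma)$, where $\Phi_0$ is a constant, $0\le R(\sigma)\le rM^2\bar\beta<H$, and

$$\Psi(\sigma):=\sum_j(\Lambda+\pi_j)y_j^2-\Pi(y)+\sum_u\beta(u)\sigma(u).$$

Fix the even numbers $y_j\in[-M,M]$. Since $\beta$ decreases along $S_j$, the last sum is maximized by giving the sign $+1$ to the first $(y_j+M)/2$ elements of each $S_j$. It then telescopes to $\Psi_0-\sum_j(\Lambda+\pi_j)\varphi_j(y_j)$ for a constant $\Psi_0$. So the maximum of $\Psi$ for given $y$ is

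$$\Psi_0-\Pi(y)-2\sum_{j:\ y_j\text{ not allowed}}(\Lambda+\pi_j).$$

If $G$ has a clique of size $\kappa$, then some $\sigma$ satisfies $\Phi(\sigma)\ge\Phi_0+4H\Psi_0$. Otherwise, every $\sigma$ satisfies $\Psi(\sigma)\le\Psi_0-1$, and hence $\Phi(\sigma)<\Phi_0+4H\Psi_0$. This threshold is computable from the construction and translates into a bound $t$ on the total Mirkin distance. □

## 5. Medians with Few Clusters and Local Search

We now allow arbitrarily many clusters in the input and ask whether few clusters in the median suffice for tractability. For bounded VC dimension they do, provided that the vote on every element pair is bounded away from a tie. Let $1/\gamma$ be a positive integer. Call an instance *$\gamma$-decisive* if $|w(u,v)|\ge\gamma$ for all $u,v\in S$. For small $\gamma$, this is much weaker than the absence of dirty pairs in the sense of [4], which means $|w(u,v)|>1/3$.

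**Lemma 6.** *In a $\gamma$-decisive instance, let $K$ be a nonempty set with $w(u,K)\ge0$ for all $u\in K$. Then $K$ is covered by $N(25/\gamma^2)$ many $\gamma$-cliques.*

*Proof.* Let $\delta:=\gamma/5$, and let $\mathcal H$ consist of the input clusters that contain at least $\delta|K|$ elements of $K$. For $u\in K$, Equation (1) gives $\sum_i|C_i(u)\cap K|\ge n|K|/2$. Clusters outside $\mathcal H$ contribute at most $\delta n|K|$ to this sum. Thus $u$ lies in at least $(1/2-\delta)n$ members of $\mathcal H$.

Apply Lemma 1 with $h=1/\delta$. If $u,v\in K$ share a cell, then $\mathrm{co}(u,v)\ge(1/2-2\delta)n$, so $w(u,v)\ge-4\delta>-\gamma$. Decisiveness implies $w(u,v)\ge\gamma$. □

A *$d$-exchange* replaces at most $d$ clusters of a partition by at most $d$ new clusters on the same elements. Unlike the Mirkin-distance neighborhood of [11], it does not limit the number of elements that move.

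**Proposition 1.** *Fix $d\ge2$, $\gamma$, and $D^*$. On $\gamma$-decisive instances, the following tasks take polynomial time.*

*(a) Find a median, provided that some median has at most $d$ clusters.*

*(b) Given a partition $C$, find a $d$-exchange that decreases $\operatorname{dist}(C,\mathcal C)$, or report that none exists.*

*Proof.* (a) By (2) with $K'=\emptyset$, every cluster of a median satisfies the hypothesis of Lemma 6. Apply Theorem 1 with $\theta:=dN(25/\gamma^2)$ and return an output partition of maximum score.

(b) Suppose that $w(u,K)<0$ for some $u\in K\in C$. Then splitting off $u$ is an improving $d$-exchange. Otherwise, Lemma 6 applies to every cluster of $C$. For each of the $O(m^d)$ unions $T$ of at most $d$ clusters, apply Theorem 1 with the same $\theta$ to the instance restricted to $T$. This finds a $d$-partition of $T$ of maximum score, which we compare with the clusters of $C$ in $T$. □

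An odd number of voters cannot tie. With an even number, the ties can encode a cut problem.

**Theorem 5.** *Fix $n\ge3$ and $d\ge3$. Consider the instances with $n$ input partitions that have a median with at most $d$ clusters. On these instances, Consensus Clustering is polynomial-time solvable if $n$ is odd, and NP-hard if $n$ is even.*

*Proof.* If $n$ is odd, then every instance is $(1/n)$-decisive, and we can take $D^*=n$. Proposition 1(a) applies.

For hardness it suffices to treat $n=4$. Indeed, adding the partition $\{S\}$ together with the partition into singletons increases all total distances by the same amount.

We reduce from the NP-hard problem of separating three terminals of a simple graph $G=(V,E)$ from each other by deleting at most $k$ edges [10]. After subdividing edges and deleting irrelevant components, we may assume that the terminals are nonadjacent and that every component contains a terminal. We also assume $E\ne\emptyset$. Orient the edges arbitrarily, and set

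$$R:=12|V|,\qquad L:=6|E|^2R,\qquad H:=(4|E|+1)LR.$$

Each element carries a label with four entries, and $C_i$ groups the elements by their $i$th entry. Let $0$ be a symbol not in $V$. We create the following blocks of twins.

- For each vertex $v$, a *vertex block* with label $(0,0,v,v)$. It has size $H$ if $v$ is a terminal, and size $L$ otherwise.
- For each edge $(u,v)$, an *edge block* of size $R$ with label $(0,0,u,v)$.
- For each terminal $z$, a single *guard* with label $(0,z,z,z)$.

Medians do not split blocks, so we consider only partitions that keep them intact. Up to a constant, the score is then a sum over unordered pairs of distinct co-clustered blocks. Each pair contributes the product of its two sizes times the number of common entries minus two. In particular, two vertex blocks contribute zero. We divide this sum into three parts.

The *large part* comprises the pairs that involve the vertex block of a terminal. Such a block contributes $H$ with its own guard, $-H$ with another guard, $HR$ with the block of an incident edge, and zero otherwise. The *middle part* consists of $LR$ for each co-clustered pair of a nonterminal vertex block and the block of an incident edge. The remaining *small part* has absolute value at most

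$$Z:=|E|^2R^2+3|V|L+3|E|R+3<LR/2.$$

The large part is a multiple of $H$, and $H>2(2|E|LR+Z)$. Hence every median maximizes the large part. Since the terminals are nonadjacent, all its positive terms can be collected without any negative term. This happens exactly if the terminals lie in three different clusters, each with its guard and its incident edge blocks.

Subject to this, every median maximizes the middle part, because $LR>2Z$. Fix a partition of the vertices that separates the terminals. The best place for an edge block is with one of its endpoints, and it must be with the terminal endpoint if there is one. An uncut edge then collects all its terms of the middle part, whereas a cut edge misses exactly one. So the best middle part is a constant minus $LR$ times the number of cut edges. Every median therefore induces a minimum cut separating the terminals.

Suppose that a class of the induced vertex partition contains no terminal. Then some edge leaves this class, and merging the two classes it joins gives a smaller cut. This is impossible. As guards and edge blocks lie with vertex blocks, every median has exactly three clusters.

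Finally, let $k^*$ be the minimum cut size. The maximum score lies within $Z$ of $\Gamma-k^*LR$ for a polynomial-time computable constant $\Gamma$. Since $2Z<LR$, it is at least $\Gamma-kLR-Z$ if and only if $k^*\le k$. □

The polynomial-time case needs the *unconstrained* optimum to have few clusters. Forcing the solution to have at most two clusters is NP-hard already for three input partitions [6].

## 6. Conclusion

For input partitions with a bounded number of clusters, the VC dimension determines whether Consensus Clustering is tractable. Several questions remain. Our exponent is far too large for applications, so how fast can a median be found in the simplest geometric case, where all inputs are cuts of a planar point set by lines? Is Consensus Clustering fixed-parameter tractable with respect to the number of clusters of a median when $n$ is fixed and odd? Finally, families with unboundedly many clusters can be hard despite finite VC dimension. It would be interesting to classify them as well.

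## References

[1] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55(5):23:1–23:27, 2008.

[2] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58(1):193–210, 1999.

[3] P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33(3):233–282, 1983.

[4] N. Betzler, J. Guo, C. Komusiewicz, and R. Niedermeier. Average parameterization and partial kernelization for computing medians. *Journal of Computer and System Sciences*, 77(4):774–789, 2011.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

[6] P. Bonizzoni, G. Della Vedova, and R. Dondi. A randomized PTAS for the minimum consensus clustering with a fixed number of clusters. *Theoretical Computer Science*, 429:36–45, 2012. See also arXiv:0907.1840.

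[7] P. Bonizzoni, G. Della Vedova, R. Dondi, and T. Jiang. On the approximation of correlation clustering and consensus clustering. *Journal of Computer and System Sciences*, 74(5):671–696, 2008.

[8] J. Chen, D. Hermelin, and M. Sorge. A note on clustering aggregation for binary clusterings. arXiv:1807.08949, 2018.

[9] T. Coleman and A. Wirth. A polynomial time approximation scheme for $k$-consensus clustering. In *Proceedings of SODA '10*, pages 729–740, 2010.

[10] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23(4):864–894, 1994.

[11] M. Dörnfelder, J. Guo, C. Komusiewicz, and M. Weller. On the parameterized complexity of consensus clustering. *Theoretical Computer Science*, 542:71–82, 2014.

[12] R. G. Downey and M. R. Fellows. *Parameterized Complexity*. Springer, 1999.

[13] A. L. N. Fred and A. K. Jain. Combining multiple clusterings using evidence accumulation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27(6):835–850, 2005.

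[14] I. Giotis and V. Guruswami. Correlation clustering with a fixed number of clusters. *Theory of Computing*, 2:249–266, 2006.

[15] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232, 1995.

[16] M. Karpinski and W. Schudy. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. In *Proceedings of STOC '09*, pages 313–322, 2009.

[17] M. Křivánek and J. Morávek. NP-hard problems in hierarchical-tree clustering. *Acta Informatica*, 23(3):311–323, 1986.

[18] S. Monti, P. Tamayo, J. P. Mesirov, and T. R. Golub. Consensus clustering: A resampling-based method for class discovery and visualization of gene expression microarray data. *Machine Learning*, 52(1–2):91–118, 2003.

[19] B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4:67–97, 1989.

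[20] T.-L. Nguyen. Consensus clustering: Online and fully dynamic. arXiv:2612.11343, 2026.

[21] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[22] N. Veldt, A. Wirth, and D. F. Gleich. Correlation clustering with low-rank matrices. In *Proceedings of WWW '17*, 2017. arXiv:1611.07305.

[23] Y. Wakabayashi. The complexity of computing medians of relations. *Resenhas*, 3(3):323–350, 1998.
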